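# Which Mappings Make Mimicking in Separated Domains Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the problem of Mimicking Behaviors in Separated Domains, one agent must follow another step by step, each in its own transition system, so that an LTL$_f$ mapping specification is met. For a fixed mapping, solvability is known to be in PTIME. We ask which mappings need this much, and classify all of them, for either choice of the agent that stops. For explicitly given domains, the problem is in AC⁰, or NL-complete, or in AC¹ and hard for the logspace optimization class OptL under Turing reductions, or PTIME-complete. For domains given by Boolean circuits, it is in the polynomial hierarchy, PSPACE-complete, or EXPTIME-complete. In both settings, the last case is identified by a pattern on three behaviors of the mimicked agent. The case of a mapping is computable, and detecting the pattern is EXPSPACE-complete.

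## 1. Introduction

An agent that imitates another in real time must commit to its moves before it knows how the other will continue. De Giacomo, Fried, Patrizi, and Zhu (2023) formalized this task as *Mimicking Behaviors in Separated Domains* (MBSD). Agents $A$ and $B$ take turns moving in their own domains, and a formula of Linear Temporal Logic on finite traces (LTL$_f$) says which pairs of behaviors count as correct mimicking. Their algorithms solve a two-player game on a product of the two domains. When the mapping is fixed, this takes polynomial time, or exponential time if the domains are described compactly.

These are the bounds one would get if the agents shared a single arena. In MBSD, however, neither agent can change the moves available to the other, so all interaction must pass through the mapping. In this work we ask: *for which mappings is mimicking as hard as solving a game, and for which is it only a matter of finding paths?*

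To answer, we compare behaviors of $A$ by the sets of behaviors of $B$ that mimic them. We call a mapping *thin* if, after every sufficiently long history, each of these sets is incomparable under inclusion with at most one other. Otherwise it is *wide*. Two further properties subdivide the thin mappings. A mapping is *bounded* if the outcome is settled within a fixed number of rounds. It is *sparse* if it distinguishes only polynomially many histories of $A$ of each length. We prove the following classification, for every LTL$_f$ formula and either stop agent.

| Mapping | Explicit domains | Domains given by circuits |
|---|---|---|
| bounded | in AC⁰ | in the polynomial hierarchy |
| thin, sparse, unbounded | NL-complete | PSPACE-complete |
| thin, not sparse | in AC¹, OptL-hard (Turing reductions) | PSPACE-complete |
| wide | PTIME-complete | EXPTIME-complete |

Thus, on compact domains, every unbounded mapping has the complexity of either classical planning (Bylander, 1994) or fully observable nondeterministic planning (Rintanen, 2004). The two middle rows are what separation gains: in a shared arena every unbounded specification is PTIME-hard. All four cases occur. In the third row we leave a gap between OptL and AC¹.

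The upper bounds rest on a structural fact. Over a finite horizon, a thin winning condition never requires $B$ to prepare more than two paths. The main lower bound shows that the smallest violation of thinness lets the agents encode arbitrarily many distinct names in the *times* at which their options split. With these names, they can evaluate circuits.

We also locate the two special classes of De Giacomo et al. (2023). On explicit domains, with $A$ stopping, the single point-wise mapping $\Box(a\to b)$ is already PTIME-complete. Target mappings, with $B$ stopping, are in NL with two conjuncts and can be PTIME-complete with three.

Section 2 gives preliminaries and Section 3 defines the classes of mappings. Sections 4 and 5 treat thin and wide mappings, each starting from an example. Section 6 assembles and applies the classification. Section 7 discusses related work and Section 8 concludes.

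## 2. Preliminaries

We recall the problem and the standard results that we use.

### 2.1 Domains and Mapping Specifications

A *dynamic domain* over a finite set $Prop$ consists of a finite set of states, an initial state, a transition relation in which every state has a successor, and a labeling $\lambda$ of states by subsets of $Prop$. An MBSD instance is a tuple $(\mathcal D_A,\mathcal D_B,\Phi,Ag_{stop})$. The domains have state sets $S$ and $T$ and are over disjoint sets $Prop^A$ and $Prop^B$. The LTL$_f$ formula $\Phi$ is over $Prop^A\cup Prop^B$, and $Ag_{stop}\in\{A,B\}$ is the *stop agent*.

Put $\Sigma=2^{Prop^A}$ and $\Gamma=2^{Prop^B}$. We identify a pair of words of equal length with a word over the product alphabet. In each round $A$ takes a transition, and then $B$, who has seen all moves so far, takes one. An infinite play produces a pair of label sequences in $\Sigma^\omega\times\Gamma^\omega$, starting with the labels of the initial states. A strategy for $B$ is a *solution* if, in every play compatible with it:

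- every nonempty finite prefix satisfies $\Phi$, when $Ag_{stop}=A$;
- some nonempty finite prefix satisfies $\Phi$, when $Ag_{stop}=B$.

We write $\Box$, $\Diamond$ and $\mathcal U$ for *always*, *eventually* and *until*. Every LTL$_f$ formula has an equivalent deterministic finite automaton (DFA), which can be explored in exponential space (De Giacomo & Vardi, 2013).

### 2.2 Regular Relations

A relation on words of equal length is *regular* if it is a regular language over the product alphabet. Such relations are effectively closed under Boolean operations and under quantification over a word of the same length.

Every regular language satisfies exactly one of the following, and one can decide which (Szilard, Yu, Zhang, & Shallit, 1992):

- It has polynomially many words of each length, and is a finite union of languages $w_0v_1^*w_1\cdots v_m^*w_m$.
- It includes $w\{\alpha,\beta\}^*w'$ for some distinct words $\alpha,\beta$ of equal length.

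A *lasso* is an infinite word of the form $uv^\omega$. It can be spelled by a finite path that ends in a cycle. Every nonempty $\omega$-regular relation contains a tuple of lassos.

### 2.3 Complexity Classes

AC⁰ and AC¹ are defined by logspace-uniform, polynomial-size circuits of unbounded fan-in, of constant and logarithmic depth respectively. We have NL $\subseteq$ AC¹ $\subseteq$ PTIME $\cap$ DSPACE$(\log^2 n)$. Since NL is closed under complement (Immerman, 1988), it is closed under Boolean operations and under quantification over polynomially many values.

A function is in OptL if it returns the greatest output of an accepting run of a nondeterministic logspace, polynomial-time transducer (Àlvarez & Jenner, 1993). Outputs are binary words, compared by length and then lexicographically. These functions are computable in AC¹ (Àlvarez & Jenner, 1995), and their bits are not known to be computable in NL. We call a problem *OptL-hard* if every OptL function is computed by AC⁰ circuits with oracle gates for that problem. All other hardness results use many-one reductions, in logarithmic space for NL and PTIME and in polynomial time otherwise.

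## 3. Mimicking Behaviors with a Fixed Mapping Specification

A *mapping* is a pair $\mathcal M=(\Phi,Ag_{stop})$. The problem MBSD$(\mathcal M)$ asks whether two given domains form, with $\mathcal M$, an instance that has a solution. Until Section 6, domains are given explicitly, by their transition and labeling tables.

Let $W\subseteq\Sigma^\omega\times\Gamma^\omega$ be the set of outcomes that are winning for $B$. Take a DFA for $\Phi$ and add an absorbing *sink*. If $A$ stops, redirect to the sink all transitions that enter rejecting states. If $B$ stops, redirect those that enter accepting states. Then $W$ consists of the pairs that avoid the sink in the first case, and of those that reach it in the second.

Let $Q$ be the set of reachable states of this automaton. If $(u,v)$ leads to $q$, the *residual* at $q$ is
$$W_q=\{(x,y)\mid (ux,vy)\in W\}.$$
A state, and its residual, is *late* if arbitrarily long words lead to it. Every word of length at least $|Q|$ leads to a late state. The set of late residuals depends only on $W$.

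The *rows* of a relation $R$ are the sets $R(x)=\{y\mid (x,y)\in R\}$, and its *columns* are defined symmetrically. A family of sets is *thin* if each member is incomparable under inclusion with at most one other member. A relation is thin if its set of rows is. So a family fails to be thin exactly when it has members $X_0,X_1,X_2$ such that
$$X_0\not\subseteq X_1,\quad X_1\not\subseteq X_0,\quad X_0\not\subseteq X_2,\quad X_2\not\subseteq X_0,\quad X_2\not\subseteq X_1. \tag{1}$$

For $u,u'\in\Sigma^n$, write $u\sim u'$ if $W(ux)=W(u'x)$ for all $x\in\Sigma^\omega$. Let $\gamma(n)$ be the number of classes of $\sim$ on $\Sigma^n$.

**Definition 1.** A mapping is:

- *bounded* if every late residual is empty or full;
- *thin* if every late residual is thin, and *wide* otherwise;
- *sparse* if $\gamma$ is bounded by a polynomial.

A bounded mapping is thin. It is also sparse, since its outcome depends only on the first $|Q|$ letters. We need the following closure properties.

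**Lemma 1.** *If $R$ is thin, then so are its complement, its converse, every pullback $\{(x,y)\mid (f(x),g(y))\in R\}$, and every image $\{(f(x),g(y))\mid (x,y)\in R\}$, where $f,g$ are arbitrary functions.*

*Proof.* A map that preserves or reverses inclusion sends a thin family to a thin family, because incomparable images have incomparable preimages. This handles complements and pullbacks.

Next, the downward-closed sets of rows form a thin family. Indeed, let $I,J$ be incomparable downward-closed sets, and take $r\in I\setminus J$ and $r'\in J\setminus I$. Then $r$ and $r'$ are incomparable. Every other row is comparable with both, so it lies below both or above both. Rows below both are in $I\cap J$, and rows above both are in neither set. Hence $r$ and $r'$ are the greatest elements of $I$ and $J$. So $I$ determines $r$, which determines $r'$ and thus $J$. Dually, the upward-closed sets of rows form a thin family.

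The column of $y$ is the preimage, under $x\mapsto R(x)$, of the upward-closed set of rows containing $y$. In an image, the row of $x'$ is $g(\bigcup I)$, where $I$ is the downward closure of $\{R(x)\mid f(x)=x'\}$. Both operations preserve inclusion, which proves the remaining claims. ∎

Call a state *cyclic* if it lies on a cycle. Cyclic states are late. Every late state is reachable from a cyclic one, so its residual is a pullback of the residual of that state. Consequently, if $\mathcal M$ is unbounded, some cyclic state has a residual that is neither empty nor full. If $\mathcal M$ is wide, some cyclic state has a residual that is not thin.

## 4. Mimicking Behaviors with Thin Mapping Specifications

We start with two examples, then give the algorithms, and then the lower bounds.

### 4.1 Thin Mapping Specifications in a Maze and a Shoot-out

Suppose each agent walks in its own maze with $k$ numbered exits, marked by propositions $a_i$ and $b_i$. Let
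$$\mathit{exit}^A_i=\Big(\bigwedge_j\neg a_j\Big)\ \mathcal U\ \Big(a_i\wedge\bigwedge_{j\ne i}\neg a_j\Big),$$
and define $\mathit{exit}^B_i$ likewise. With $A$ stopping, the formula
$$\Phi_k=\bigwedge_{i\ne j}\neg(\mathit{exit}^A_i\wedge \mathit{exit}^B_j)$$
forbids the agents to take different exits. For $k=2$, the relation $W$ has three rows: the full set, "$B$ does not take exit 1", and "$B$ does not take exit 2". All residuals are pullbacks of $W$, so the mapping is thin. It is unbounded, and $\gamma(n)\le4$. Note that $B$ may have to observe $A$ in order to win.

Now consider a sudden-death penalty shoot-out. Propositions $a$ and $b$ say who scores in the current round, and the domains describe the scoring sequences that each side can produce. With $A$ stopping, the formula
$$\neg\big((a\leftrightarrow b)\ \mathcal U\ (a\wedge\neg b)\big)$$
says that $B$ does not lose. Here $W$ is the lexicographic order on infinite bit sequences. Its rows form a chain and $\gamma(n)=2^n$. This mapping is thin but not sparse.

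### 4.2 Solving MBSD with Thin Mapping Specifications

We first study games of fixed length. An *$n$-path* from a state $s$ is a path $s\,s_1\cdots s_n$, and its *word* is $\lambda(s_1)\cdots\lambda(s_n)$. Given $R\subseteq\Sigma^n\times\Gamma^n$, in the *$R$-game from $(s,t)$* the agents play $n$ rounds, and $B$ wins if the pair of words is in $R$.

The *row* of an $n$-path from $s$ is the row of its word. A row is *minimal* if it is inclusion-minimal among the rows of these paths. For $0\le j\le n$, a *$j$-fork* is an ordered pair of $n$-paths, possibly equal, that start at the same state and share their first $j$ steps. A $j$-fork from $s$ with words $(x_0,x_1)$ is *matched* if some $j$-fork from $t$ has words $y_0\in R(x_0)$ and $y_1\in R(x_1)$.

**Lemma 2.** *If $B$ wins the $R$-game from $(s,t)$, then every fork from $s$ is matched. Conversely, if $R$ is thin and every fork from $s$ whose two rows are minimal is matched, then $B$ wins with a strategy that uses at most two paths.*

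*Proof.* For the first claim, apply a winning strategy to both paths of the fork.

For the converse, thinness leaves one or two minimal rows. If there is only one, say $r$, then it is included in the row of every path from $s$. Matching a fork of two equal paths with row $r$ gives a path from $t$ whose word is in $r$. Agent $B$ wins by following it.

Suppose there are two, $r_0$ and $r_1$. Every other row of a path from $s$ is comparable with both, and therefore includes both. Let $j$ be the largest number such that some $j$-fork from $s$ has rows $(r_0,r_1)$. Then $j<n$. Let $(\pi_0,\pi_1)$ be a matching $j$-fork from $t$.

Agent $B$ follows the first $j$ steps, which $\pi_0$ and $\pi_1$ share. After step $j+1$ of $A$, the choice of $j$ gives an $i\in\{0,1\}$ such that no completion of $A$'s path has row $r_{1-i}$. From then on $B$ follows $\pi_i$. The row of $A$'s completed path includes $r_i$, which contains the word of $\pi_i$. ∎

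To apply this lemma, fix a thin mapping and a late state $q$. Call a state *decided* if its residual is empty, when $A$ stops, or full, when $B$ stops. Let $R_n\subseteq\Sigma^n\times\Gamma^n$ consist of the pairs that lead from $q$ to an undecided state, when $A$ stops, or to a decided state, when $B$ stops.

**Lemma 3.** *Every $R_n$ is thin. If $n\ge|S||T||Q|$, then $B$ can force the labels that follow $(s,t)$ to lie in $W_q$ if and only if it wins the $R_n$-game from $(s,t)$.*

*Proof.* If $A$ stops, $R_n$ is the image of $W_q$ under truncation to length $n$. If $B$ stops, the same holds for the complements of these relations. So Lemma 1 gives thinness.

The decided states are closed under transitions, and an infinite run reaches one if and only if it reaches the sink. The game for $W_q$ is therefore a safety or reachability game on $S\times T\times Q$. Such games are determined, and a player who can force a decided state can do so within $|S||T||Q|$ rounds. ∎

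From now on, let $n$ be the least power of two with $n\ge|S||T||Q|$. For words $x,x'$ of any common length $m$, write $x\sqsubseteq x'$ if $R_m(x)\subseteq R_m(x')$. The relation $\bigcup_m R_m$ is regular, and hence so is $\sqsubseteq$.

A *guide* for $s$ is a list $C$ of words in $\Sigma^n$ such that every minimal row equals $R_n(c)$ for some $c\in C$. Given a guide, $B$ wins the $R_n$-game from $(s,t)$ if and only if the following holds.

> (★) For all $c_0,c_1\in C$ and $j\le n$: if some $j$-fork from $s$ has words $x_0\sqsubseteq c_0$ and $x_1\sqsubseteq c_1$, then some $j$-fork from $t$ has words $y_0\in R_n(c_0)$ and $y_1\in R_n(c_1)$.

Necessity follows from the first part of Lemma 2. Sufficiency follows from the second, by choosing $c_i$ with the same row as $x_i$. The existence of either fork in (★) is an NL question: guess its paths step by step while running fixed automata. So (★) is decidable in NL once $C$ is given.

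**Lemma 4.** *A guide can be computed in AC¹. If the mapping is sparse, a guide can be computed in logarithmic space.*

*Proof.* Let $h$ be a morphism from $(\Sigma\times\Sigma)^*$ to a finite monoid that recognizes $\sqsubseteq$. A *context* is a pair $\kappa=(h(p,p),h(p',p'))$ with $p,p'\in\Sigma^*$. There are finitely many contexts. Write $x\sqsubseteq_\kappa x'$ if $pxp'\sqsubseteq px'p'$. This depends only on $\kappa$ and $h(x,x')$. By Lemma 3, on words of any one length it is a preorder with no three pairwise incomparable elements.

For $i\le\log_2 n$ and $s',s''\in S$, we compute a set $C_i(s',s'')$ of words of $2^i$-paths from $s'$ to $s''$. It has at most two words per context and satisfies this invariant: for the word $x$ of any such path and any context $\kappa$, some $c\in C_i(s',s'')$ has $c\sqsubseteq_\kappa x$.

Set $C_0(s',s'')=\{\lambda(s'')\}$ if $(s',s'')$ is a transition, and $\emptyset$ otherwise. The *candidates* for $C_{i+1}(s',s'')$ are the words $cc'$ with $c\in C_i(s',r)$ and $c'\in C_i(r,s'')$ for some $r\in S$. They satisfy the invariant. Indeed, if a path has midpoint $r$ and its halves have words $x$ and $x'$, then for any $p,p'$ we can choose first $c$ and then $c'$ so that
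$$p\,c\,c'\,p'\ \sqsubseteq\ p\,c\,x'\,p'\ \sqsubseteq\ p\,x\,x'\,p'.$$
For each context $\kappa$, keep the first candidate in each of the at most two minimal classes of $\sqsubseteq_\kappa$ on the candidates. This preserves the invariant.

At each level we also store $h(c_1,c_2)$ for all pairs of stored words, whatever their endpoints. Since $h(c_1c_1',c_2c_2')=h(c_1,c_2)\,h(c_1',c_2')$, comparing, selecting and copying candidates takes constant depth and polynomial size. The total depth is $O(\log n)$. At the last level, the union over $s''$ of the sets for $(s,s'')$ is a guide, by the invariant with $p$ and $p'$ empty.

Now let the mapping be sparse, and let $(u,v)$ lead to $q$. If $x,x'\in\Sigma^m$ and $ux\sim ux'$, then for every $y$ the pairs $(x,y)$ and $(x',y)$ lead from $q$ to states with the same residual. So $R_m(x)=R_m(x')$, and $R_m$ has at most $\gamma(m+|u|)$ rows.

The words that are lexicographically first among those with the same length and row therefore form a regular language of polynomial growth. This language is a fixed finite union of languages $w_0v_1^*w_1\cdots v_k^*w_k$. Its words of length $n$ form a guide, and can be listed in logarithmic space by looping over the exponents. ∎

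**Theorem 1.** *MBSD$(\mathcal M)$ is in AC¹ if $\mathcal M$ is thin, in NL if it is thin and sparse, and in AC⁰ if it is bounded.*

*Proof.* After $|Q|$ rounds the automaton is in a late state. So solvability is expressed by a fixed sequence of quantifiers over the moves of these rounds, followed by the question whether $B$ wins from the resulting triple $(s,t,q)$. For a bounded mapping the answer depends only on $q$, which gives AC⁰. Otherwise, Lemmas 3 and 4 and the test (★) answer it in AC¹, or in NL if the mapping is sparse. Both classes are closed under the initial quantifiers. ∎

### 4.3 Lower Bounds

A *layered graph* of depth $d$ has layers $0,\dots,d$, with a single root in layer 0. Edges go from each layer to the next, and every node before the last layer has a successor. The nodes of the last layer are its *leaves*.

The following construction is also used in Section 5. Let $q$ be cyclic. Choose nonempty words $(u_0,v_0)$ leading to $q$ and $(u,v)$ leading from $q$ back to $q$. Suppose we are given two layered graphs of equal depth, with lassos over $\Sigma$ at the leaves of the first and lassos over $\Gamma$ at the leaves of the second.

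Build $\mathcal D_A$ from the first graph: spell $u_0$ on an initial path ending at the root, replace every edge by a path with word $u$, and continue from each leaf with its lasso. Build $\mathcal D_B$ from the second graph with $v_0$ and $v$. The resulting instance is the *leaf game for $q$*. In it, the agents alternately choose edges of their graphs, $A$ first, and $B$ wins if the two lassos reached form a pair in $W_q$.

**Theorem 2.** *If $\mathcal M$ is unbounded, then MBSD$(\mathcal M)$ is NL-hard.*

*Proof.* Take a cyclic $q$ and lassos with $(x,y)\in W_q$ and $(x',y')\notin W_q$. Given a directed graph with a source and a target, add self-loops and unroll it from the source to a depth equal to its number of vertices.

If $(x',y)\notin W_q$, give this layered graph to $A$, with $x'$ at the target leaf and $x$ at the others. Give $B$ a single path ending in $y$. Then $B$ wins the leaf game if and only if the target is unreachable.

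If $(x',y)\in W_q$, give $A$ a single path ending in $x'$. Give the graph to $B$, with $y$ at the target leaf and $y'$ at the others. Then $B$ wins if and only if the target is reachable. Both reachability and its complement are NL-complete. ∎

If the agents instead moved one token in a shared arena, the same labels on a layered AND/OR graph would make every unbounded mapping PTIME-hard. Theorem 1 therefore depends on separation.

We next show that every thin mapping that is not sparse contains the shoot-out of Section 4.1, possibly played backward. Write $\Delta=\Sigma\times\Gamma$.

**Lemma 5.** *Let $\mathcal M$ be thin and not sparse. There are $w,\theta_0,\theta_1\in\Delta^+$ and a lasso $w'$ over $\Delta$, where $\theta_0,\theta_1$ have the same length, at least two, and the same last letter, with the following property. For $z\in\{0,1\}^m$, put $(x_z,y_z)=w\,\theta_{z_1}\cdots\theta_{z_m}w'$. Then the relation $\{(z,z')\mid(x_z,y_{z'})\in W\}$ on $\{0,1\}^m$ is either the lexicographic order for all $m$, or the lexicographic order of the reversed words for all $m$.*

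*Proof.* **Step 1: a relation with many rows.** Fix a finite set $Z$ of pairs of lassos such that any two different residuals disagree on a member of $Z$. Each choice of $(u,v)\in\Delta^{|Q|}$ and $(\xi,\zeta)\in Z$ defines relations
$$P_m=\{(x,y)\in\Delta^m\mid(ux\xi,\,vy\zeta)\in W\}.$$
These are pullbacks of a late residual, so they are thin, and their union $P$ is regular.

For a given $u$, suppose $x$ and $x'$ have the same row in $P_m$ for every choice of $v$ and $(\xi,\zeta)$. Then $(ux,vy)$ and $(ux',vy)$ have the same residual for all $v,y$, so $ux\sim ux'$. There are finitely many choices and $\gamma$ is not polynomially bounded. Hence, for some choice, the number of rows of $P_m$ is not polynomially bounded. Fix that choice.

**Step 2: a regular partial order.** Call $(x,y)\in P_m$ *tight* if every row containing $y$ includes $P_m(x)$. A row $r$ is the row of a tight pair exactly when it is not covered by the rows that do not include $r$.

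If $r$ is incomparable with a row $r'$, all those rows are included in $r'$, so $r$ has a tight pair. Otherwise those rows lie strictly below $r$, and at most two of them are maximal. They then cover $r$ only if $r$ is empty or is the union of two incomparable rows. Distinct incomparable pairs are disjoint. So if $k$ rows have tight pairs, there are at most $1+3k/2$ rows in total.

Let $K\subseteq\Delta^*$ contain, for each length and each such row, the lexicographically first tight pair. Then $K$ is regular and does not have polynomial growth. Define a regular relation on words over $\Delta$ by
$$(x,y)\le(x',y')\iff(x,y')\in P.$$
For tight pairs this means $P_m(x)\supseteq P_m(x')$. Thus $\le$ partially orders each $K\cap\Delta^m$, and every element is incomparable with at most one other.

**Step 3: two uniform blocks.** By Section 2.2, $K$ includes some $w_1\{\alpha,\beta\}^*w_2$ with $\alpha\ne\beta$ and $|\alpha|=|\beta|$. Let $h$ be a morphism to a finite monoid that recognizes $\le$. Replacing $\alpha,\beta$ by two distinct products of equally many of these blocks, we may assume by the pigeonhole principle that $h(\alpha,\alpha)=h(\beta,\beta)$. Choose $\ell\ge1$ such that all $\ell$-th powers in the monoid are idempotent, and set
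$$\theta_0=(\alpha^\ell\alpha^\ell\alpha^\ell)^\ell,\qquad\theta_1=(\alpha^\ell\beta^\ell\alpha^\ell)^\ell.$$
Then $h(\theta_0,\theta_0)=h(\theta_1,\theta_1)$ is an idempotent $e$. The elements $h(\theta_0,\theta_1)$ and $h(\theta_1,\theta_0)$ are idempotent, and are unchanged by multiplication with $e$ on either side.

Transfer $\le$ to $\{0,1\}^m$ through the injection $z\mapsto w_1\theta_{z_1}\cdots\theta_{z_m}w_2$. For $z\ne z'$, form their *pattern* by listing the pairs $(z_i,z_i')$ with $z_i\ne z'_i$ and collapsing consecutive repetitions. By the identities above, whether $z\le z'$ depends only on this pattern, even across different $m$.

**Step 4: the order is lexicographic.** The words $0$ and $1$ are comparable, since otherwise $00$ would be incomparable with both $01$ and $10$. Exchanging $\theta_0$ and $\theta_1$ if needed, assume $0<1$. The words $01$ and $10$ are comparable too, since otherwise $100$ would be incomparable with both $010$ and $001$.

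Suppose $01<10$. Lexicographically consecutive words have the form $z01^j$ and $z10^j$, so they have the pattern of $(0,1)$ or of $(01,10)$. By transitivity, $\le$ includes the lexicographic order, and by antisymmetry it equals it. If $10<01$, the same argument applies to the reversed words. Finally, take $w=(u,v)\,w_1$ and $w'=w_2\,(\xi,\zeta)$. ∎

**Theorem 3.** *If $\mathcal M$ is thin and not sparse, then MBSD$(\mathcal M)$ is OptL-hard.*

*Proof.* A *bit graph* is a layered graph with one leaf, with edges labeled 0 or 1 (parallel edges allowed), in which every node is reachable from the root. Let $\max G$ be the lexicographically greatest label of a root-to-leaf path.

Given bit graphs $G,H$ of equal depth, we build an instance that is solvable if and only if $\max G\le_{\rm lex}\max H$. If Lemma 5 gives the reversed order, first reverse both graphs. The domain $\mathcal D_A$ spells the $\Sigma$-component of $w$, then follows $G$ with each edge labeled $i$ replaced by the $\Sigma$-component of $\theta_i$, and then spells the $\Sigma$-component of $w'$. Node labels are consistent because $\theta_0$ and $\theta_1$ end in the same letter. The domain $\mathcal D_B$ is built from $H$ and the $\Gamma$-components. By Lemma 5, each agent does best by following its greatest path, which proves the equivalence.

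Now consider an OptL function. The mapping is unbounded, and the reduction of Theorem 2 has constant depth. So oracle gates can answer NL questions, and in particular evaluate logspace reductions. Use them to find the greatest output length. Use them again to build a bit graph $G$ of all outputs of that length. Its inner nodes are the transducer's configurations just after each output bit, restricted to those on an accepting run with that output length.

Let $G_i$ be $G$ cut off after layer $i$, with that layer merged into one leaf. Let $G_i'$ be $G_i$ with all edges into the leaf relabeled 1. Bit $i$ of $\max G$ is 1 if and only if $\max G_i'\le_{\rm lex}\max G_i$. These comparisons can be made in parallel. ∎

## 5. Mimicking Behaviors with Wide Mapping Specifications

We now show that every wide mapping is as hard as the general problem.

### 5.1 Wide Mapping Specifications in a Maze

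Add a third exit to the mazes of Section 4.1. As long as neither agent has reached an exit, the residual of $\Phi_3$ has three pairwise incomparable rows, so the mapping is wide. A path through a maze can now keep exits 1 and 2 available for a long time, or exits 1 and 3, and $B$ must match both durations. Trading one duration against the other gives arbitrarily many mazes, none of which can mimic another. The construction below obtains this trade-off from the weaker pattern (1).

### 5.2 Evaluating Circuits with Wide Mapping Specifications

Let $\mathcal M$ be wide, and let $q$ be cyclic with $W_q$ not thin. By Lemma 1, there are words $y_0,y_1,y_2$ whose columns satisfy (1). Choose five words over $\Sigma$ that witness the five non-inclusions. The conditions on these eight words are $\omega$-regular, so we may take them all to be lassos. Let $X_e$ be the set of those witnesses $x$ with $(x,y_e)\in W_q$. The finite sets $X_0,X_1,X_2$ satisfy (1), and in particular are nonempty.

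The *terms* of rank 0 are $X_0,X_1,X_2$, and on them $\preceq$ is inclusion. A term of rank $i+1$ is a nonempty finite set of terms of rank $i$. For two such terms,
$$E\preceq F\iff\text{for every }E'\in E\text{ there is }F'\in F\text{ with }E'\preceq F'.$$
This relation is reflexive. We represent a term by a layered graph, with edges from sets to their members and with subterms possibly shared.

**Lemma 6.** *Deciding $E\preceq F$ for terms of equal rank reduces to MBSD$(\mathcal M)$ in logarithmic space.*

*Proof.* Add one layer to each graph. In the graph of $E$, give a node $X_e$ one leaf for each lasso $x\in X_e$. In the graph of $F$, give a node $X_f$ the single leaf $y_f$. In the leaf game for $q$, agent $B$ wins from $(X_e,X_f)$ if and only if $X_e\subseteq X_f$. By induction on the rank, it wins from $(E,F)$ if and only if $E\preceq F$. ∎

Fix $m$. For $e\in\{1,2\}$ and $1\le d\le2m$, let $J_e^d$ be the following term of rank $2m$. Its graph is a single path for $d-1$ steps, splits in two at step $d$, and continues without further branching to $X_0$ and $X_e$. Define the *names*
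$$N_i=\{J_2^{\,i},\ J_1^{\,2m+1-i}\}\qquad(1\le i\le m).$$

**Lemma 7.** *$N_i\preceq N_j$ if and only if $i=j$.*

*Proof.* Read $\preceq$ as a game in which $A$ descends in the left term and $B$ in the right one. Two facts follow from (1).

- $J_2^d\not\preceq J_1^{d'}$ for all $d,d'$. Agent $A$ goes to $X_2$, which is included in neither $X_0$ nor $X_1$.
- $J_e^d\not\preceq J_{e'}^{d'}$ whenever $d>d'$. Here $B$ must choose first. If it heads for $X_0$, then $A$ goes to $X_e$. If it heads for $X_{e'}$, then $A$ goes to $X_0$.

If $i>j$, these facts show that $J_2^i$ is below neither member of $N_j$. If $i<j$, then $2m+1-i$ exceeds both $2m+1-j$ and $j$, so $J_1^{2m+1-i}$ is below neither member of $N_j$. The case $i=j$ is reflexivity. ∎

**Theorem 4.** *If $\mathcal M$ is wide, then MBSD$(\mathcal M)$ is PTIME-complete.*

*Proof.* Membership holds for every fixed mapping (De Giacomo et al., 2023). For hardness we reduce from the value problem for layered monotone circuits (Greenlaw, Hoover, & Ruzzo, 1995). Gates at level 0 are constants, and every other gate is an AND or OR of one or two gates of the preceding level.

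Number the gates $1,\dots,m-1$, leaving $N_m$ as a spare name. Whenever a name is needed at a higher rank, enclose it in singleton braces. For a gate $g$ at level $l$, we define terms $E_g,F_g$ of rank $2m+1+2l$.

At level 0, let $E_g=N_g$. Let $F_g=N_g$ if $g$ is true, and $F_g=N_m$ otherwise. For a gate $g$ with set of inputs $I$, let
$$E_g=\big\{\{N_g\}\cup\{E_i\mid i\in I\}\big\}$$
and
$$F_g=\begin{cases}\big\{\{N_g\}\cup\{F_i\mid i\in I\}\big\}&\text{if $g$ is an AND gate,}\\[3pt]\big\{\{N_g,F_i\}\cup\{E_j\mid j\in I\setminus\{i\}\}\ \big|\ i\in I\big\}&\text{if $g$ is an OR gate.}\end{cases}$$

We claim that $E_g\preceq F_g$ if and only if $g$ is true. At level 0 this is Lemma 7. That lemma and induction on the rank also show that, for terms built from names, $E\preceq F$ implies that every name occurring in $E$ occurs in $F$.

Let $i\in I$. The name $N_i$ occurs in $E_i$. It does not occur in $N_g$, nor in $E_j$ or $F_j$ for another gate $j$ at the level of $i$. So, among the terms listed in $F_g$, only $E_i$ and $F_i$ can lie above $E_i$.

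By reflexivity, it follows that for an AND gate $E_g\preceq F_g$ holds exactly when $E_i\preceq F_i$ for all $i\in I$. For an OR gate it holds exactly when $E_i\preceq F_i$ for some $i\in I$. This proves the claim.

With shared subterms, the two graphs for the output gate can be built in logarithmic space. Lemma 6 completes the reduction. ∎

## 6. Classifying General Mapping Specifications

A domain is *given by circuits* if its states are the bit strings of a given length, and Boolean circuits compute its labeling and its transition relation. As before, every state is assumed to have a successor.

**Theorem 5.** *Every mapping $\mathcal M$ falls under exactly one of the following cases.*

1. *It is bounded. Then MBSD$(\mathcal M)$ is in AC⁰.*
2. *It is thin, sparse and unbounded. Then MBSD$(\mathcal M)$ is NL-complete.*
3. *It is thin and not sparse. Then MBSD$(\mathcal M)$ is in AC¹ and OptL-hard.*
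4. *It is wide. Then MBSD$(\mathcal M)$ is PTIME-complete.*

*For domains given by circuits, the problem is in the polynomial hierarchy in case 1, PSPACE-complete in cases 2 and 3, and EXPTIME-complete in case 4.*

*Proof.* For explicit domains, combine Theorems 1–4.

Now let the domains be given by circuits. In case 1, the fixed quantifier sequence from Theorem 1 ranges over strings of polynomial length. In cases 2 and 3, the explicit problem is in DSPACE$(\log^2n)$. Run that algorithm on the exponentially large tables, computing their entries on demand. This uses polynomial space. In case 4, write out the tables and run the PTIME algorithm.

For PSPACE-hardness, apply the reduction of Theorem 2 to the configuration graph of a polynomial-space machine. For EXPTIME-hardness, apply the reduction of Theorem 4 to the standard layered monotone circuit for the computation table of an exponential-time machine. The level, type and inputs of each of its gates are computable in polynomial time from the gate's number.

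In both reductions, a domain state is described by a constant number of configurations or gate numbers, binary counters, and tags from a fixed set. Labels and transitions are computable in polynomial time from these descriptions. Strings that describe no state receive a self-loop. So circuits for both domains can be constructed in polynomial time. ∎

The classification is effective.

**Theorem 6.** *Given $\mathcal M$, one can compute which case of Theorem 5 applies. Deciding whether $\mathcal M$ is thin is EXPSPACE-complete, for either stop agent.*

*Proof.* Boundedness can be read off the automaton. We have $u\sim u'$ exactly when, for every $v$ of the same length, $(u,v)$ and $(u',v)$ lead to states with equal residuals. So $\sim$ is effectively regular, and so is the set of lexicographically first members of its classes. By Section 2.2, sparseness is decidable.

The mapping is wide if and only if some cyclic state $q$ admits the eight words of Section 5.2. These are subject to ten conditions, each saying that a pair is or is not in $W_q$. We guess $q$, check that it is reachable and cyclic, and run ten copies of the automaton from $q$ on guessed words. We accept upon finding a cycle of this product on which exactly the required copies are in the sink. This takes nondeterministic exponential space, so Savitch's theorem gives the upper bound.

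For hardness, Bansal, Li, Tabajara, Vardi, and Wells (2023) prove that the following is EXPSPACE-complete: given a transition system without dead ends and an LTL$_f$ formula $\varphi$, does every infinite execution have a nonempty finite prefix satisfying $\varphi$? Using one fresh proposition per state, write a polynomial-size formula $\chi$ saying that the trace is a finite execution of the system and violates $\varphi$. The answer is negative if and only if some infinite word $z$ satisfies $\chi$ on all its nonempty prefixes.

Give the propositions of $\chi$ and a fresh $a$ to $A$, and a fresh $b$ to $B$. Let $\Phi=\chi\wedge\Box(a\to b)$, with $A$ stopping. If there is no such $z$, then $W$ is empty and the mapping is thin.

Otherwise, follow $z$ for $|Q|$ letters with $a$ false. Then continue $z$ with $a$ true at exactly one position. Three different positions give three pairwise incomparable rows, so the mapping is wide. Finally, the mapping $(\neg\Phi,B)$ has the complementary winning relation, so Lemma 1 gives hardness when $B$ stops. ∎

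We close with the two special classes of De Giacomo et al. (2023). Below, $\varphi_i$ and $\psi_i$ are Boolean formulas over $Prop^A$ and $Prop^B$, respectively.

**Proposition 1.** *Consider the point-wise mapping $\bigwedge_i\Box(\varphi_i\to\psi_i)$ with $A$ stopping. Let $L\subseteq\Sigma\times\Gamma$ be the set of label pairs satisfying $\bigwedge_i(\varphi_i\to\psi_i)$. The mapping is in case 1 if $L$ is empty or full, in case 2 if $L$ is any other product $\Sigma'\times\Gamma'$, and in case 4 otherwise.*

*Proof.* We have $W=L^\omega$. Every residual is $W$ or $\emptyset$, and $W$ is late. It is empty or full exactly when $L$ is. If $L$ is a product, then $W$ has at most one nonempty row and $\gamma(n)\le2$.

Otherwise, there are letters $\sigma,\sigma'$ with nonempty rows $L(\sigma)\not\subseteq L(\sigma')$. The words with $\sigma$ at one position and $\sigma'$ everywhere else then have pairwise incomparable rows in $W$. ∎

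**Proposition 2.** *With $B$ stopping, every target mapping $\bigwedge_{i\le k}(\Diamond\varphi_i\to\Diamond\psi_i)$ with $k\le2$ is in case 1 or 2. The mapping $\bigwedge_{i\le3}(\Diamond a_i\to\Diamond b_i)$, over six distinct propositions, is in case 4.*

*Proof.* Let $k\le2$. The $\sim$-class of a history is determined by the first times at which the $\varphi_i$ hold, so $\gamma(n)\le(n+1)^2$. If the residual after a nonempty history is not full, then some conjunct is currently violated, so its premise has already occurred. A row of this residual therefore depends only on the first occurrence of the other premise, if there is one. A later occurrence gives a larger or equal row, so the rows form a chain.

For three conjuncts, take a long history in which $a_1$ holds initially and nothing else has held. For $j=1,2,3$, let the continuation $x_j$ have $a_2$ at time $j$, $a_3$ at time $4-j$, and nothing else. Let $j>j'$. The response that has only $b_1$ and $b_3$, both at time $j'$, wins against $x_j$ and loses against $x_{j'}$. The response that has only $b_1$ and $b_2$, both at time $4-j$, does the opposite. So the three rows are pairwise incomparable. ∎

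## 7. Related Work

The closest work is that of De Giacomo et al. (2023). They prove PTIME domain complexity for point-wise, target and general mappings, note the exponential bound for compact domains, and study combined and mapping complexity. They also ask how far separation can be exploited. To our knowledge, the dependence of domain complexity on the individual mapping has not been studied. Amram et al. (2021) use separation to obtain faster symbolic algorithms for separated GR($k$) specifications on infinite traces.

Simulation is the special case of mimicking in which labels must agree. Its PTIME-hardness is known (Sawa & Jančar, 2005), following that of bisimilarity (Balcázar, Gabarró, & Sántha, 1992). Our gate gadgets belong to this line of work, and the OR gadget is a form of *defender's forcing* (Jančar & Srba, 2008). Section 5 adds the construction of names from an arbitrary wide mapping. Ganardi, Göller, and Lohrey (2018) obtain bounds below PTIME by restricting the transition systems, whereas we restrict the winning condition.

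Classifications over all fixed regular specifications exist for other problems, such as regular simple path queries (Bagan, Bonifati, & Groz, 2013). The contrast between two and three exits recalls that between Wadge degrees of sets, which have width two, and Wadge degrees of partitions into three parts. Podolskii and Selivanov (2024) give algorithms for comparing regular partitions.

The doubling in Lemma 4 extends the AC¹ bound of Àlvarez and Jenner (1995) from the lexicographic order to regular preorders of width two. Lemma 5 is in the spirit of the canonical ordering theorems of Nešetřil, Prömel, Rödl, and Voigt (1985), with a finite monoid supplying blocks that work for all lengths. The passage to domains given by circuits follows Papadimitriou and Yannakakis (1986).

## 8. Conclusion and Discussion

We have classified all LTL$_f$ mapping specifications by the domain complexity of mimicking. Thin mappings reduce, after a fixed number of rounds, to questions about pairs of paths in each domain. Wide mappings can evaluate arbitrary circuits. Unless AC¹ = PTIME, thinness is therefore exactly the condition under which the explicit problem is not PTIME-complete. The proof of Theorem 5 uses only a DFA for the mapping, so the theorem holds for all regular finite-trace specifications.

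Two questions remain. First, we have not determined the exact complexity of case 3 on explicit domains. A matching upper bound would follow if guides could be computed in constant depth with OptL oracles. Second, our algorithms use a finite horizon, over which the paths of $A$ always have minimal rows. For general $\omega$-regular mappings minimal rows need not exist, and we do not know whether thinness still gives a parallel algorithm.
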